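# NECESSARY CONDITIONS FOR THE COVERAGE OF BOOTSTRAP INTERVALS FOR THE MEAN

Claude

*Autonomous unpublished manuscript*

> Fix one $\alpha$ smaller than a certain absolute constant. For i.i.d. samples from a nondegenerate law, the percentile bootstrap interval for the mean has asymptotic coverage at least $1-\alpha$ if and only if the law is in the normal domain of attraction. The same domain characterizes asymptotic exactness, on both sides and at all levels, of the basic and of the $BC_a$ limits. Its multivariate analogue characterizes the chi-square limit of empirical likelihood.

*AMS subject classifications.* Primary 62G09, 62G15; secondary 60F05, 60F10.

*Key words and phrases.* Bootstrap intervals, undercoverage, domain of attraction, empirical likelihood.

**1. Introduction.** Fix a nondegenerate real random variable $X$, independent copies $X_1,X_2,\dots$ of it, and a number $\theta$. No moments are assumed. Put $Y=X-\theta$, $Y_i=X_i-\theta$ and $S=\sum_{i\le n}Y_i$. Let $S^*$ be the sum of $n$ draws with replacement from $Y_1,\dots,Y_n$, and let $P^*$ denote probability given the sample. The percentile interval $I_n(\alpha)$ is the closed interval from the lowest $\alpha/2$-quantile to the highest $(1-\alpha/2)$-quantile of the resampled mean $\theta+S^*/n$. It misses $\theta$ exactly when one of

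$$p_n^+=P^*(S^*\le0),\qquad p_n^-=P^*(S^*\ge0)$$

is less than $\alpha/2$. The two possibilities are exclusive.

The convergence of Efron's (1979) bootstrap distribution of the mean is well understood. It is consistent when $X$ is in the domain of attraction of the normal law, written $X\in\mathrm{DAN}$ [Bickel and Freedman (1981), Singh (1981), Athreya (1986)]. Giné and Zinn (1989) proved that, with nonrandom norming, it has no nondegenerate limit in probability otherwise. [See Hall (1990) for random norming, Mammen (1992) for triangular arrays and Mason and Shao (2001) for the Studentized mean.] In the other stable domains it has a random limit in law [Athreya (1987), Knight (1989)].

These theorems do not decide whether the resulting confidence intervals are right. Coverage is an average over samples, and Cavaliere and Georgiev (2020) showed that in several models it is asymptotically correct although the bootstrap limit is random. For the mean itself, Hartigan's (1969) percentile intervals from random subsamples are exact for every continuous symmetric law, however heavy its tails. For Efron's scheme, coverage expansions such as those of Hall (1988) require moments, and we know of no general necessary condition for the intervals considered below.

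Here we determine the laws for which they are right. Let

$$\delta=\limsup_{y\to\infty}\frac{y^2P(|X|>y)}{E(X^2\wedge y^2)}\in[0,1].$$

By Lévy's criterion, $X\in\mathrm{DAN}$ if and only if $\delta=0$. We find absolute constants $\alpha_0,\kappa>0$ such that

$$\limsup_{n\to\infty}P\{\theta\notin I_n(\alpha)\}\ge\alpha^{1-\kappa\delta},\qquad 0<\alpha\le\alpha_0. \tag{1}$$

Thus every law outside DAN produces undercoverage at every such level, and one inequality for the coverage at one such level already implies the central limit theorem (Theorem 1). We have not computed $\alpha_0$ and do not claim that it reaches $0.05$. If the coverage inequality is assumed for all small $\alpha$, the central limit theorem follows even for nondegenerate triangular arrays (Theorem 4). We also show that the basic and $BC_a$ limits are asymptotically exact, on both sides and at all levels, only in DAN (Theorems 5 and 7).

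Finally, Theorem 8 gives the exact domain of Owen's (1990) chi-square theorem for empirical likelihood in $\mathbb R^d$. [Peng (2004) studied empirical likelihood under regularly varying tails. The corresponding question for Student's statistic was answered by Giné, Götze and Mason (1997).]

The proofs start from Chernoff's bound for a bootstrap tail probability, whose reciprocal is a product $\prod g(sY_i)$. If the coverage is right, the factors cannot have mean much above 1. Adding this information for the two tails cancels the unknown centering and leaves the function $g(u)+g(-u)-2$. This function is positive off the origin for the percentile method and negative for the basic method. For Hartigan's scheme it vanishes identically.

We use Cramér's change of measure throughout [see Davison and Hinkley (1988) for its use in resampling]. The linearization and the treatment of the remainder in Lemma 3 follow ideas familiar from Jing, Shao and Wang (2003) and Chen and Shao (2007).

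**2. Results and proofs.** Let $q(u)=u^2\wedge1$ and $\psi(u)=\max(-1,u\wedge1)$. For $s>0$ put

$$V(s)=Eq(sY),\qquad T(s)=P(|sY|>1),\qquad D(s)=E\psi(sY).$$

The function $V$ is positive, continuous and nondecreasing, $V(0+)=0$, and $V(rs)\le r^2V(s)$ for $r\ge1$. The index $\delta$ is translation invariant: it is 0 if $EX^2<\infty$, and otherwise $E(Y^2\wedge y^2)\sim E(X^2\wedge y^2)$ by Minkowski's inequality. Hence $\delta=\limsup_{s\downarrow0}T(s)/V(s)$. Whenever a function $g=e^h$ has been chosen, we write

$$H(s)=\sum_{i\le n}h(sY_i),\qquad c(s)=Eg(sY)-1.$$

Constants $C$, and those implied by $O(\cdot)$, are absolute unless we say otherwise.

We use two standard facts. First, let $u_i=Y_i/\sigma_n$, where the law of $Y$ may depend on $n$, and suppose that $\sum u_i-b_n\to_d N(0,1)$ with $b_n$ bounded. The converse central limit theorem [Araujo and Giné (1980), Chapter 2] gives $\max|u_i|\to0$ and $\sum u_i^2\to1$ in probability. Lindeberg's theorem then gives

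$$\sup_x|P^*(S^*-S\le x\sigma_n)-\Phi(x)|\to0\quad\text{in probability}. \tag{2}$$

Second, if $E|Y|<\infty$, then $S^*/n\to EY$ in probability, by truncation.

These facts settle the case $\delta=0$ of Theorems 1, 5 and 7. If $\theta=EX$, all error probabilities tend to their nominal values. If $\theta\ne EX$, one of them tends to 1.

THEOREM 1. *There are absolute constants $\alpha_0,\kappa\in(0,1)$ such that (1) holds for every nondegenerate $X$ and every $\theta$. Consequently, for each fixed $\alpha\le\alpha_0$,*

$$\liminf_{n\to\infty}P\{\theta\in I_n(\alpha)\}\ge1-\alpha$$

*if and only if $X\in\mathrm{DAN}$ and $\theta=EX$.*

PROOF. Take $h(u)=1-e^{-u}$. For every $s>0$,

$$p_n^+\le E^*e^{-sS^*}=(1-H(s)/n)^n\le e^{-H(s)}, \tag{3}$$

and likewise $p_n^-\le e^{-H(-s)}$. We have $0<g<e$ and

$$g(u)=1+\psi(u)+O(|u|^3\wedge1). \tag{4}$$

The derivative of $g(u)+g(-u)$ is $e\{\exp(-u-e^{-u})-\exp(u-e^u)\}$. It is positive for $u>0$, because $\sinh u>u$. So $k_1:=g(1)+g(-1)-2>0$ and

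$$c(s)+c(-s)\ge k_1T(s). \tag{5}$$

Two lemmas convert (5) into undercoverage. The first suffices when $\delta$ is not too small.

LEMMA 2. *Let $G_k$ take values in $[0,3]$, with $E(G_k-1)^2\to0$. Suppose that $c_k=EG_k-1$ is positive and that $c_k\ge\gamma\{c_k+E(G_k-1)^2\}$ for some $\gamma>0$. Then for each $\ell\ge1$ there are $n_k\to\infty$ such that, for large $k$, the product of $n_k$ independent copies of $G_k$ exceeds $e^\ell$ with probability at least*

$$\tfrac12\exp\{-(1-\gamma)\ell-14\sqrt\ell\}.$$

PROOF OF LEMMA 2. For $x\in[0,3]$,

$$\tfrac13x\log^2x\le x\log x-x+1\le(x-1)^2.$$

Hence $\mu_k=EG_k\log G_k$ satisfies $c_k\le\mu_k\le c_k/\gamma\to0$ and $EG_k\log^2G_k\le3\mu_k$. Take $n_k=\lfloor(\ell+7\sqrt\ell)/\mu_k\rfloor$. Denote the product by $e^Z$, and let $Q$ have density $e^Z/(1+c_k)^{n_k}$. Under $Q$ the mean of $Z$ tends to $\ell+7\sqrt\ell$ and its variance is at most $24\ell$. Thus $Q(\ell<Z<\ell+14\sqrt\ell)\ge1/2$ eventually, and

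$$P(Z>\ell)\ge\tfrac12(1+c_k)^{n_k}e^{-\ell-14\sqrt\ell}.$$

Finally, $\liminf n_k\log(1+c_k)>\gamma\ell$. □

At a fixed level, $\delta$ may be arbitrarily small. We therefore also need a bound whose error vanishes linearly with the departure from normality. Let $\lambda(x)=\Phi'(x)/\Phi(-x)$.

LEMMA 3. *There are absolute constants $\varepsilon_0$ and $C$ with the following property. Let $\varepsilon=\Phi(-x)\le\varepsilon_0$ and $v=\lambda(x)^2$. Let $n\to\infty$ along a sequence, and let $u=sY$, where $s>0$ and the law of $Y$ may depend on $n$. If*

$$nEq(u)\to v,\qquad\limsup n\{E(|u|^3\wedge1)+|E\psi(u)|\}<\eta\le v/C,$$

*then*

$$\liminf e^{-nc(s)}P(p_n^+<\varepsilon)\ge\varepsilon\bigl\{e^{-C(\eta+\eta^2)/v}-C\eta/v\bigr\}.$$

PROOF OF LEMMA 3. All estimates are for large $n$. If $F=O(1)$ and $F(u)=F_1u+F_2u^2+O(|u|^3)$ on $[-1,1]$, with $F_1,F_2=O(1)$, then

$$nEF(u)=F_2v+O(\eta). \tag{6}$$

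*A Gaussian computation.* For $\xi\sim N(m,b)$ let

$$G(m,b)=E(e^\xi;\xi\le0)=e^{-z\sqrt b-b/2}\Phi(z),\qquad z=-(m+b)/\sqrt b,$$

and put $\rho(b)=\log\max_mG(m,b)$. The maximum is attained at $z=-y$, where $\lambda(y)=\sqrt b$. As a function of $\sqrt b$, $\rho$ has first derivative $y-\lambda(y)$ and second derivative $1/\lambda'(y)-1$. Now $\lambda(y)-y$ and $1-\lambda'(y)$ are the mean and variance of the excess of a standard normal variable over $y$. For $y>0$ they lie in $(0,1/y)$ and $(0,2/y^2)$. For large $b$, therefore,

$$e^{\rho(b)}\asymp b^{-1/2},\qquad0<-\rho'(b)=O(1/b),\qquad\rho''(b)=O(1/b^2).$$

For $b=v$ the maximizer is $m_0=x\sqrt v-v\in(-1,0)$. Set

$$\beta=-\rho'(v),\qquad\ell_0=\rho(v)-\log\varepsilon=m_0+v/2.$$

*Tilting the sample.* Write $u_i=sY_i$, $H=H(s)$, and

$$B=\sum u_i^2e^{-u_i},\qquad L=\sum|u_i|^3e^{-u_i}.$$

Let $f(u)=h(u)+\beta u^2e^{-u}$ for $u\ge-v^{1/4}$, and $f(u)=-\infty$ otherwise. Put $Z=\sum f(u_i)-\beta v$, and let $Q$ have density $e^Z/Ee^Z$. Under $Q$ the $u_i$ are i.i.d. and $Z=H+\beta(B-v)$. Since $e^f\ge g+\beta q-Cv^{-1}(|u|^3\wedge1)$,

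$$Ee^Z\ge\exp\{nc(s)-C\eta/v\}. \tag{7}$$

For $u<0$ we have $f(u)\le1-e^{-u}/2$. So (6) applies to all the following moments:

$$E_QZ=v/2+O(\eta),\quad\operatorname{Var}_QZ=v+O(\eta),\quad nE_Q|f(u)|^3=O(\eta),$$

$$E_QB=v+O(\eta),\quad\operatorname{Var}_QB=O(\eta),\quad E_QL=O(\eta).$$

In the same way, $H$ and $\sum u_ie^{-u_i}$ are bounded in $Q$-probability.

*Tilting the resample.* Let $U$ be the sum of $n$ independent draws that select $u_i$ with probability $e^{-u_i}/(n-H)$. Given the sample,

$$p_n^+=(1-H/n)^nE(e^U;U\le0).$$

The variance of $U$ is $B+o_Q(1)$, and the third absolute central moments of its summands add up to at most $8L+o_Q(1)$. The function $e^y1\{y\le0\}$ has total variation 2. On $\{B\ge v/2\}$, the Berry–Esseen theorem and Taylor's formula thus give

$$\begin{aligned}\log p_n^+&\le-H+\rho(B)+CL/v+o_Q(1)\\&\le\log\varepsilon+\ell_0-Z+C(B-v)^2/v^2+CL/v+o_Q(1).\end{aligned}$$

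Split the sample into two halves, and let $B_j,L_j$, $j=1,2$, be their contributions to $B,L$. With a large enough $C$, put

$$\Delta_j=C\{(B_j-v/2)^2/v^2+(L_j+\eta)/v\}$$

if $B_j\ge v/4$, and $\Delta_j=\infty$ otherwise. Then $E_Q(\Delta_j\wedge1)=O(\eta/v)$. Outside an event of $Q$-probability $o(1)$, the inequality $Z>\ell_0+\max_j\Delta_j$ implies $p_n^+<\varepsilon$. Hence

$$\frac{e^{\ell_0}P(p_n^+<\varepsilon)}{Ee^Z}\ge E_Q(e^{\ell_0-Z};Z>\ell_0)-\sum_{j=1}^2E_Q(e^{\ell_0-Z};\ell_0<Z\le\ell_0+\Delta_j)-o(1). \tag{8}$$

In the $j$th subtracted term, condition on the $j$th half and apply the Berry–Esseen theorem to the other. The term is at most

$$Cv^{-1/2}E_Q(\Delta_j\wedge1)+C\eta v^{-3/2}=O(\eta v^{-3/2}).$$

The same theorem shows that the first term is $G(m,b)+O(\eta v^{-3/2})$, with $m=m_0+O(\eta)$ and $b=v+O(\eta)$.

Write $G(m,b)=\int_0^\infty e^{-y}\phi_b(m+y)\,dy$, where $\phi_b$ is the $N(0,b)$ density. We have

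$$\log\frac{\phi_b(m+y)}{\phi_v(m_0+y)}\ge-C(1+y)^2\frac{\eta+\eta^2}{v}.$$

The probability density proportional to $e^{-y}\phi_v(m_0+y)$ on $(0,\infty)$ has bounded second moment. Jensen's inequality therefore gives $G(m,b)\ge G(m_0,v)e^{-C(\eta+\eta^2)/v}$. Since $G(m_0,v)=\varepsilon e^{\ell_0}\asymp v^{-1/2}$, the lemma follows from (7) and (8). □

We return to Theorem 1, with $\delta>0$. Put $\varepsilon=\alpha/2$ and $\ell=\log(1/\varepsilon)$. Choose $s_k\downarrow0$ with $T(s_k)\ge\delta V(s_k)/2$. By (5), after passing to a subsequence and possibly changing the sign of $Y$, we have $c(s_k)\ge k_1\delta V(s_k)/4$. Also $(g-1)^2\le Cq$. So Lemma 2 applies to $G_k=g(s_kY)$ with $\gamma=\delta/C_1$, for an absolute $C_1$. If $\delta\sqrt\ell\ge32C_1$, it yields, by (3),

$$\limsup_nP(p_n^+<\varepsilon)\ge\tfrac12\varepsilon e^{\delta\ell/C_1-14\sqrt\ell}\ge\alpha e^{\delta\ell/(2C_1)}.$$

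This gives (1).

Suppose now that $\delta\sqrt\ell<32C_1$. If $\alpha_0$ is small, then $\delta\le1/8$. Choose $s_0$ so that $T\le2\delta V$ on $(0,s_0]$. The function $V$ is locally absolutely continuous, with $sV'=2(V-T)\ge3V/2$ a.e. on this interval. Hence $V(s/y)\le y^{-3/2}V(s)$ for $y\ge1$ and $s\le s_0$, and

$$E(|sY|-1)_+=\int_1^\infty T(s/y)\,dy\le4\delta V(s).$$

In particular $E|Y|<\infty$. If $EY\ne0$, the probability in (1) tends to 1. If $EY=0$, the last display gives $|D(s)|\le4\delta V(s)$. Moreover, for small $s$,

$$E(|sY|^3\wedge1)=\int_0^13y^2T(s/y)\,dy\le(s/s_0)^3+6\delta V(s)\le7\delta V(s).$$

So Lemma 3 applies to both $s_kY$ and $-s_kY$, with $n=\lfloor v/V(s_k)\rfloor$ and $\eta=12\delta v$. Since $v\asymp\ell$, the product $\delta\sqrt v$ is bounded by an absolute constant. For small $\alpha_0$ the expression in braces in Lemma 3 is therefore at least $e^{-C\delta\sqrt v}$. Add the two tails, and use (5) and the inequality between arithmetic and geometric means:

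$$\limsup_nP\{\theta\notin I_n(\alpha)\}\ge2\varepsilon\exp\{k_1\delta v/4-C\delta\sqrt v\}.$$

For small $\alpha_0$ this is at least $\alpha e^{k_1\delta v/8}$, which again gives (1). □

The proof used the freedom to choose $n$. In a triangular array that freedom is lost, and we vary the level instead. The next result is the counterpart, for coverage, of Mammen's (1992) theorem.

THEOREM 4. *For each $n$ let $X_{n1},\dots,X_{nn}$ be i.i.d., and let the constants $\theta_n$ satisfy $nP(X_{n1}\ne\theta_n)\to\infty$. The following are equivalent:*

(a) *$\liminf P\{\theta_n\in I_n(\alpha)\}\ge1-\alpha$ for all sufficiently small $\alpha$;*

(b) *$P\{\theta_n\in I_n(\alpha)\}\to1-\alpha$ for all $\alpha\in(0,1)$;*

(c) *$\sum_i(X_{ni}-\theta_n)/\sigma_n\to_dN(0,1)$ for some constants $\sigma_n>0$.*

PROOF. By (2), only (a)$\Rightarrow$(c) needs proof. We keep $h(u)=1-e^{-u}$. The functions $V,T,D,c$ now depend on $n$, and constants may depend on the range of $\alpha$ in (a). Thus

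$$\limsup_nP(p_n^\pm<e^{-\ell})\le Ce^{-\ell}\qquad\text{for every real }\ell. \tag{9}$$

For $v\ge1$ and large $n$, the equation $nV(s)=v$ has a unique solution $s=s_n(v)$, and $c=c(s)\to0$. Let $Q$ have density $e^{H(s)}/(1+c)^n$. The inequalities in the proof of Lemma 2 give

$$\operatorname{Var}_QH(s)\le Cv,\qquad E_QH(s)\le n\log(1+c)+Cv.$$

By Chebyshev's inequality, some $\ell_n\le n\log(1+c)+Cv$ satisfies $Q(\ell_n<H(s)\le\ell_n+1)\ge1/(C\sqrt v)$. By (3),

$$P(p_n^+<e^{-\ell_n})\ge(1+c)^ne^{-\ell_n}/(C\sqrt v)\ge e^{-Cv}.$$

Comparison with (9) shows first that $\ell_n$ is bounded above, and then that $\limsup(1+c)^n\le C\sqrt v$. The same holds for $c(-s)$. In view of (5), for each $v\ge1$ and large $n$,

$$n|c(\pm s_n(v))|+nT(s_n(v))\le C(1+\log v).$$

Now $|u|^3\wedge1\le q(u)/v+1\{v|u|>1\}$ and $vs_n(v)\le s_n(v^3)$. Together with (4), this shows that for large $v$ Lemma 3 applies to $\pm s_n(v)Y$ with $\eta=C\log v$, along any subsequence. Adding the two tails and using (5) and (a), we get

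$$1\ge\Bigl(1-C\frac{\log^2v}{v}\Bigr)\exp\Bigl\{\frac{k_1}2\limsup_nnT(s_n(v))\Bigr\}.$$

Let $v\to\infty$. Since $T$ is nondecreasing, $nT(rs_n(1))\to0$ for every $r>0$.

Put $\sigma_n=1/s_n(1)$ and $b_n=nD(s_n(1))$. The $b_n$ are bounded by (4), and the central limit theorem gives $S/\sigma_n-b_n\to_dN(0,1)$. If $b_n\to b\ne0$ along a subsequence, then by (2) the probability of a miss tends along it to $P\{|N(b,1)|>\Phi^{-1}(1-\alpha/2)\}>\alpha$. Hence $b_n\to0$. □

Call a method *exact at $\theta$* if, for every $\varepsilon\in(0,1/2)$, each of its lower and upper confidence limits with nominal error $\varepsilon$ falls strictly on the wrong side of $\theta$ with probability tending to $\varepsilon$. The basic limits are the percentile limits reflected about the sample mean. They err when, respectively,

$$\pi_n^+=P^*(S^*\ge2S)<\varepsilon,\qquad\pi_n^-=P^*(S^*\le2S)<\varepsilon.$$

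THEOREM 5. *For nondegenerate $X$, the basic method is exact at $\theta$ if and only if $X\in\mathrm{DAN}$ and $\theta=EX$.*

PROOF. Assume exactness, and take $h(u)=1+2u-e^u$. This function is strictly concave, $h(u)\le u\wedge1$, and $h(u)\le0$ for $|u|\ge2$. As in (3), $\pi_n^\pm\le e^{-H(\pm s)}$. Lemma 2, with $\ell$ large, therefore implies

$$\limsup_{s\downarrow0}c(\pm s)/V(s)\le0. \tag{10}$$

Since $g=1+\psi+O(q)$, it follows that

$$|D(s)|\le CV(s)\qquad\text{for small }s. \tag{11}$$

For $u>0$,

$$g(u)+g(-u)=2e^{1-\cosh u}\cosh(2u-\sinh u)<2.$$

Indeed, the last factor is at most $\cosh u$ if $\sinh u\le2u$, and at most $e^{\sinh u-2u}$ otherwise. In either case it is less than $e^{\cosh u-1}$. Since $g(\pm\infty)=0$, we obtain $c(s)+c(-s)\le-T(s)/C$. By symmetry, it thus suffices to prove

$$c(s)=o(V(s))\qquad\text{as }s\downarrow0. \tag{12}$$

For this we need a converse to Chernoff's bound.

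LEMMA 6. *Let $W_i$ be independent Poisson(1) variables, independent of the sample, and let $U=\sum(W_i-2)Y_i$. For each $\gamma>0$ there is $C_\gamma$ such that, whenever $t>0$ and $H(t)\le-C_\gamma$,*

$$P^*(tU\ge1)\ge\exp\Bigl\{-(1+\gamma)\max_{0\le s\le t}H(s)-C_\gamma\Bigr\}.$$

PROOF OF LEMMA 6. Put $u_i=sY_i$. Under the density $e^{sU+H(s)}$, the variable $sU$ has mean $m=\sum u_i(e^{u_i}-2)$ and variance $B=\sum u_i^2e^{u_i}$. Let $k(u)=ue^u-e^u+1\ge0$, so that $m+H(s)=\sum k(u_i)$. Since $u^2e^u\le C\{k(u)+k(u)^{3/2}\}$, for each $\gamma'\in(0,1/2)$ there is $C'$ with

$$2\sqrt B+1\le\gamma'\{m+H(s)\}+C'.$$

If $H(t)\le-C'$, then $m\ge2\sqrt B+1$ at $s=t$, whereas $m=0$ at $s=0$. Choose $s\in(0,t]$ with $m=2\sqrt B+1$. Then $m\le2\gamma'H(s)_++2C'$. By Chebyshev's inequality, the event $1\le sU\le2m$ has tilted probability at least $3/4$. So $P^*(tU\ge1)\ge\frac34e^{-H(s)-2m}$. Take $\gamma'\le\gamma/4$. □

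Fix $s_k\downarrow0$ and put $v_k=V(s_k)$. We shall find a subsequence along which $c(s_k)/v_k\to0$. Take $n=\lfloor\ell/v_k\rfloor$, with $\ell$ to be chosen. Probability bounds below refer to upper limits as $k\to\infty$.

*Step 1: reduction to finitely many scales.* We choose absolute constants $\omega$, $J$ and $R\ge4$, in this order. Let $t_0=0$, and define $t_j=t_{jk}$ by $V(t_j)=j\omega v_k$, $1\le j\le J$. For $0\le j<J$ and $Rt_j\le s\le t_{j+1}/R$,

$$H(s)\le N_j+(Z_j)_+/R,$$

where

$$N_j=\#\{i:t_{j+1}|Y_i|>1,\ t_j|Y_i|\le\tfrac12\},\qquad Z_j=\sum_it_{j+1}Y_i1\{t_{j+1}|Y_i|\le1\}.$$

The variable $N_j$ is binomial, with mean at most $\frac43n\{V(t_{j+1})-V(t_j)\}\le\frac43\omega\ell$. Fix $\omega$ so small that $P(N_j\ge\ell/4)\le e^{-3\ell}$.

The function $h$ has only one zero besides 0. Hence

$$(\sqrt{g(u)}-1)^2+(\sqrt{g(2u)}-1)^2\ge bq(u)$$

for some $b>0$. Use the identity $\sqrt g=1+\frac12(g-1)-\frac12(\sqrt g-1)^2$ and (10). For one of $t=t_J$ and $t=2t_J$ we get $E\sqrt{g(tY)}\le1-bJ\omega v_k/4+o(v_k)$. Fix $J\ge14/(b\omega)$. By Markov's inequality,

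$$P\{H(t)>-\ell\}\le e^{-3\ell}. \tag{13}$$

By (11), $Ee^{Z_j}\le e^{CJ\omega\ell}$. Fix $R$ so large that $P(Z_j\ge R\ell/4)\le e^{-3\ell}$. Outside an event of probability $2Je^{-3\ell}$, we then have

$$H(s)\le\ell/2\qquad\text{for all }s\in(0,t]\setminus\bigcup_{j=1}^J[t_j/R,Rt_j]. \tag{14}$$

*Step 2: the limit functions are quasi-analytic.* Locally uniformly in $r,\tau>0$, each partial derivative of $g(ru)^\tau-1$ with respect to $(r,\tau)$ is a bounded multiple of $\psi(u)$ plus a term bounded by a multiple of $q(u)$. By (11) and the Arzelà–Ascoli theorem, along a subsequence,

$$\{Eg(rt_jY)^\tau-1\}/v_k\to\Lambda_j(r,\tau),\qquad V(rt_j)/v_k\to V_j(r)$$

locally uniformly, the first with all derivatives. Put $c_j(r)=\Lambda_j(r,1)$. By (10), $c_j\le0$.

We claim that

$$|u^mg^{(m)}(u)|\le(Cm\log m)^mq(u),\qquad m\ge2.$$

For $u\le-2$, use Cauchy's estimate on the circle of radius $|u|/2$ about $u$, where $|g|\le e^2$. For $u\ge-2$, the circle of radius 1 gives $|g^{(m)}(u)|\le m!\exp(3+2u-e^{u-1}/2)$. This suffices for $|u|\le2$. For $u\ge2$, combine it with $u^m\le(\log10m)^m\exp(e^u/10)$.

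It follows that $|c_j^{(m)}|\le(C_Im\log m)^m$ on each compact interval $I\subset(0,\infty)$. By the Denjoy–Carleman theorem [Hörmander (1983), Theorem 1.3.8], a function with these bounds is identically zero if it vanishes with all its derivatives at one point. So $c_j\equiv0$ as soon as $c_j$ has infinitely many zeros in $[1/R,R]$.

*Step 3: exactness produces zeros.* We show that for each $a\in[1,2]$ there are $j$ and $r\in[1/R,R]$ with

$$c_j(r)=0,\qquad\partial_\tau\Lambda_j(r,1)=a. \tag{15}$$

Suppose not. Then $\max_{1/2\le\tau\le2}\{\tau a-\Lambda_j(r,\tau)\}>a$ for all such $j,r$. By compactness these maxima are at least $a+5\gamma$, for some $\gamma\in(0,1/2)$. Markov's inequality gives

$$P\{H(rt_j)\ge(a-2\gamma)\ell\}\le e^{-(a+\gamma)\ell}.$$

By concavity, $H(s')\ge(s'/s)H(s)$ for $s'\le s$. We can therefore pass from a finite grid of values of $r$, independent of $\ell$, to all of $[1/R,R]$. With (13) and (14), this shows that

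$$\max_{s\le t}H(s)\le(a-\gamma)\ell\quad\text{and}\quad H(t)\le-\ell,$$

except on an event of probability $Me^{-(a+\gamma)\ell}$, where $M$ does not depend on $\ell$. For large $\ell$, Lemma 6 with $\gamma/4$ in place of $\gamma$ then gives $P^*(tU\ge1)\ge2e^{-a\ell}$ off that event.

Now $U+2S$ can be realized as the sum of the first $N$ draws with replacement, where $N$ is Poisson($n$). It differs from $S^*$ by $O_P(\sqrt n)$ draws. Since $nV(t)$ and $nD(t)$ stay bounded, $t(U+2S-S^*)\to0$ in probability. Hence $\pi_n^+\ge P^*(tU\ge1)-o_P(1)$, and

$$\limsup_kP(\pi_n^+<e^{-a\ell})\le Me^{-(a+\gamma)\ell}.$$

For large $\ell$ this contradicts exactness, so (15) holds. Different values of $a$ require different pairs $(j,r)$. By Step 2, $c_j\equiv0$ for some $j$.

*Step 4: this $t_j$ is comparable to $s_k$.* The function $F(u)=2g(u)-g(2u)-1+q(u)$ is $O(u^2)$ at 0 and vanishes at $\pm\infty$. For a suitable $\rho>1$, therefore,

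$$|F(u)|\le q(u)/2+C\{q(\rho u)-q(u/\rho)\}.$$

Put $u=rt_jY$, take expectations, divide by $v_k$ and use $c_j\equiv0$. We obtain

$$V_j(r)\le2C\{V_j(\rho r)-V_j(r/\rho)\}.$$

Thus the monotone function $V_j$ cannot have a finite positive limit at 0 or at $\infty$. As $V_j(1)=j\omega>0$, we have $V_j(0+)=0$ and $V_j(\infty)=\infty$. Since $V(s_k)/v_k=1$, the ratios $s_k/t_j$ stay in a compact subset of $(0,\infty)$. Locally uniform convergence now gives $c(s_k)/v_k\to0$. This proves (12). □

For Efron's (1987) $BC_a$ method put $\bar Y=S/n$ and

$$\sigma^2=\sum(Y_i-\bar Y)^2,\qquad a=\frac{\sum(Y_i-\bar Y)^3}{6\sigma^3},\qquad z=\Phi^{-1}\{P^*(S^*\le S)\}.$$

We ignore the event $\sigma=0$, whose probability tends to 0. With $\zeta=z+\Phi^{-1}(\varepsilon)$, the lower limit is the bootstrap quantile of order $\Phi(z+\zeta/(1-a\zeta))$. We read it as $-\infty$ if $a\zeta\ge1$. It errs when

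$$a\zeta<1\quad\text{and}\quad p_n^+<\Phi\Bigl(z+\frac{\zeta}{1-a\zeta}\Bigr). \tag{16}$$

The upper limit is defined by symmetry.

THEOREM 7. *For nondegenerate $X$, the $BC_a$ method is exact at $\theta$ if and only if $X\in\mathrm{DAN}$ and $\theta=EX$.*

PROOF. Assume exactness and $\delta>0$. Always $|a|\le1/6$. Also $|z|\le2$: the centered variable $S^*-S$ has conditional variance $\sigma^2$ and fourth moment at most $4\sigma^4$, so it takes each sign with probability at least $1/16$.

First, $D/V$ is bounded near 0. Otherwise we may suppose that $D(s_k)/V(s_k)\to\infty$, and take $n=\lfloor1/(2V(s_k))\rfloor$. With probability at least $1/2$, all $|s_kY_i|\le1$. On that event $s_kS\to\infty$ and $p_n^+\le\sigma^2/S^2\to0$ in probability. By (16), this contradicts exactness at $\varepsilon=1/10$.

Changing the sign of $Y$ if necessary, choose $s_k\downarrow0$ with $P(s_kY>1)\ge\delta V(s_k)/4$.

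Next we show that for every $\beta>0$ there are $K$ and $b>0$ such that, for large $n$,

$$\max\{P(p_n^+\le\beta),\,P(p_{n+K}^+\le\beta)\}\ge b. \tag{17}$$

Take $x>0$ with $\Phi(2-x/2)\le\beta$, and let $\varepsilon=\Phi(-x-2)$, so that $\zeta\le-x$. On the event (16),

$$p_n^+<\Phi\Bigl(z-\frac1{a+1/|\zeta|}\Bigr)<\Phi(z),$$

which forces $S>0$. If $a\le1/x$, then $p_n^+\le\beta$. If $a>1/x$, then $\sigma\le x\max Y_i$. So either $P(p_n^+\le\beta)\ge\varepsilon/3$, or the event $\{S>0,\ \sigma\le x\max Y_i\}$ has probability at least $\varepsilon/3$.

In the second case let $y>0$ be a median of $\max Y_i$ given that event. Then $nP(Y\ge y)\ge\varepsilon/6$, and $A=\{S>0,\ \sigma\le xy\}$ has probability at least $\varepsilon/6$. Mark observations that are at least $y$, independently and at random, so that each observation has overall probability $\varepsilon/(12n)$ of being marked. With probability at least $(\varepsilon/12)^{K+1}/K!$, a sample of size $n+K$ has exactly $K$ marked points and the other $n$ satisfy $A$. For such a sample, apply Chebyshev's inequality to the number of marked draws, and then to the sum of the other draws. This gives $p_{n+K}^+\le4/K+8x^2/K^2$, and (17) follows for large $K$.

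Now put $\pi=P(Y\ge0)>0$, and fix small $\beta,\rho>0$ with $3\beta/\pi+8\rho<\Phi(-9)$. For $t>0$, let $m$ be $\lfloor t/V(s_k)\rfloor$ or that number plus $K$, chosen so that $P(p_m^+\le\beta)\ge b$. Consider $m+1$ draws from a sample of size $m$. Let $S'$ be their sum and $F$ the fraction of them that are nonnegative. By exchangeability, $E^*(F;S'\le0)\le p_m^+$, and $F\to\pi$ in probability. Since $D/V$ is bounded, for small $t$ and large $k$ the following hold together with probability at least $b/2$:

$$P^*(S'\le0)\le3\beta/\pi,\qquad\Bigl|\sum_{i\le m}s_kY_i\Bigr|\le\rho,\qquad\sum_{i\le m}(s_kY_i)^2\le\rho.$$

So, with probability at least $b\delta t/8$, a sample of size $m+1$ consists of $m$ such points and one point with $s_kY>1$. For that sample $a\ge1/7$, if $\rho$ is small and $k$ large. Distinguishing whether or not the large point is drawn, we find

$$p_{m+1}^+\le8\rho+3\beta/\pi<\Phi(-9)\le\Phi(z-1/a).$$

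Thus (16) holds for every $\varepsilon<\Phi(-2)$. The bound $b\delta t/8$ does not depend on this $\varepsilon$, which contradicts exactness. □

Finally, let $X$ and $\theta$ be $\mathbb R^d$-valued. The empirical likelihood ratio is

$$\mathcal R_n=\max\Bigl\{\prod_{i\le n}nw_i:\ w_i\ge0,\ \sum w_i=1,\ \sum w_iY_i=0\Bigr\},$$

with $\max\emptyset=0$.

THEOREM 8. *If no hyperplane carries the law of $X$, the following are equivalent:*

(a) *$\limsup P(-2\log\mathcal R_n>x)\le P(\chi_d^2>x)$ for all large $x$;*

(b) *$-2\log\mathcal R_n\to_d\chi_d^2$;*

(c) *$EX=\theta$, and $A_nS\to_dN(0,I)$ for some nonrandom matrices $A_n$.*

PROOF. Assume (a). Take $g(u)=(1+u)_+\wedge3$, and define $V,T,c$ for $s\in\mathbb R^d\setminus\{0\}$ with $\langle s,Y\rangle$ in place of $sY$. If all $1+\langle s,Y_i\rangle$ are positive, the numbers $nw_i(1+\langle s,Y_i\rangle)$ have arithmetic mean 1 for feasible $w$. In all cases, therefore,

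$$\mathcal R_n\prod_ig(\langle s,Y_i\rangle)\le1.$$

Since $P(\chi_d^2>2\ell)=e^{-\ell+o(\ell)}$, Lemma 2 gives $\limsup_{s\to0}c(s)/V(s)\le0$. Now $g(u)+g(-u)-2=(|u|-1)_+\wedge1$, so $T(s/2)\le c(s)+c(-s)$. Hence

$$T(s)/V(s)\to0\qquad\text{as }s\to0\text{ in }\mathbb R^d. \tag{18}$$

Each projection of $Y$ is then in DAN, and so integrable. For a unit vector $e$ and $r\downarrow0$, we have $c(re)/r\to E\langle e,Y\rangle$ and $V(re)/r\to0$. Thus $E\langle e,Y\rangle\le0$ for all $e$, that is, $EY=0$. Hahn and Klass (1980) proved that, for a centered law not carried by a hyperplane, (18) is equivalent to the existence of the matrices in (c).

Assume (c), and put $u_i=A_nY_i$. The $A_n$ are eventually nonsingular. By the converse central limit theorem, $\max|u_i|\to0$ and $\sum u_iu_i^{\mathsf T}\to I$ in probability. Uniformly on bounded sets, therefore,

$$\sum\log(1+\langle s,u_i\rangle)=\langle s,A_nS\rangle-|s|^2/2+o_P(1).$$

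By concavity, with probability tending to 1 the left side attains its maximum, which is $|A_nS|^2/2+o_P(1)$. At a maximizer the weights $w_i=1/\{n(1+\langle s,u_i\rangle)\}$ are feasible, so this maximum equals $-\log\mathcal R_n$, as in Owen (1990). This proves (b), which implies (a). □

REMARK 9. Let an estimator be the root of $\sum\chi(X_i,t)=0$, where each $\chi(x,\cdot)$ is continuous, strictly decreasing and changes sign. Its percentile interval covers $\theta$ exactly when the percentile interval for the mean of $\chi(X,\theta)$ covers 0. So Theorems 1 and 4 apply to it whenever $\chi(X,\theta)$ satisfies their nondegeneracy conditions. Examples are expectiles and ratios $\sum A_i/\sum B_i$ with $B_i>0$, such as self-normalized weighted means and means of clustered data resampled by cluster.

REFERENCES

ARAUJO, A. and GINÉ, E. (1980). *The Central Limit Theorem for Real and Banach Valued Random Variables*. Wiley, New York.

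ATHREYA, K. B. (1986). Bootstrap of the mean in the infinite variance case, II. Technical Report 86-21, Dept. Statistics, Iowa State Univ.

ATHREYA, K. B. (1987). Bootstrap of the mean in the infinite variance case. *Ann. Statist.* **15** 724–731.

BICKEL, P. J. and FREEDMAN, D. A. (1981). Some asymptotic theory for the bootstrap. *Ann. Statist.* **9** 1196–1217.

CAVALIERE, G. and GEORGIEV, I. (2020). Inference under random limit bootstrap measures. *Econometrica* **88** 2547–2574.

CHEN, L. H. Y. and SHAO, Q.-M. (2007). Normal approximation for nonlinear statistics using a concentration inequality approach. *Bernoulli* **13** 581–599.

DAVISON, A. C. and HINKLEY, D. V. (1988). Saddlepoint approximations in resampling methods. *Biometrika* **75** 417–431.

EFRON, B. (1979). Bootstrap methods: Another look at the jackknife. *Ann. Statist.* **7** 1–26.

EFRON, B. (1987). Better bootstrap confidence intervals. *J. Amer. Statist. Assoc.* **82** 171–185.

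GINÉ, E., GÖTZE, F. and MASON, D. M. (1997). When is the Student $t$-statistic asymptotically standard normal? *Ann. Probab.* **25** 1514–1531.

GINÉ, E. and ZINN, J. (1989). Necessary conditions for the bootstrap of the mean. *Ann. Statist.* **17** 684–691.

HAHN, M. G. and KLASS, M. J. (1980). Matrix normalization of sums of random vectors in the domain of attraction of the multivariate normal. *Ann. Probab.* **8** 262–280.

HALL, P. (1988). Theoretical comparison of bootstrap confidence intervals. *Ann. Statist.* **16** 927–953.

HALL, P. (1990). Asymptotic properties of the bootstrap for heavy-tailed distributions. *Ann. Probab.* **18** 1342–1360.

HARTIGAN, J. A. (1969). Using subsample values as typical values. *J. Amer. Statist. Assoc.* **64** 1303–1317.

HÖRMANDER, L. (1983). *The Analysis of Linear Partial Differential Operators I*. Springer, Berlin.

JING, B.-Y., SHAO, Q.-M. and WANG, Q. (2003). Self-normalized Cramér-type large deviations for independent random variables. *Ann. Probab.* **31** 2167–2215.

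KNIGHT, K. (1989). On the bootstrap of the sample mean in the infinite variance case. *Ann. Statist.* **17** 1168–1175.

MAMMEN, E. (1992). Bootstrap, wild bootstrap, and asymptotic normality. *Probab. Theory Related Fields* **93** 439–455.

MASON, D. M. and SHAO, Q.-M. (2001). Bootstrapping the Student $t$-statistic. *Ann. Probab.* **29** 1435–1450.

OWEN, A. B. (1990). Empirical likelihood ratio confidence regions. *Ann. Statist.* **18** 90–120.

PENG, L. (2004). Empirical-likelihood-based confidence interval for the mean with a heavy-tailed distribution. *Ann. Statist.* **32** 1192–1214.

SINGH, K. (1981). On the asymptotic accuracy of Efron's bootstrap. *Ann. Statist.* **9** 1187–1195.
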